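# A sharp threshold for the convergence of the projection recursion on subdual latticial cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Németh implies that, on an isotone projection cone $K$, the recursion $x^{n+1}=P_K(x^n-f(x^n))$ converges for every continuous $f:K\to K$. We ask whether this remains true on all subdual latticial cones. It does in Euclidean spaces. In a Hilbert space, let $\kappa(K)$ be the least constant such that $\|\sum x_i\|^2\le\kappa(K)\sum\|x_i\|^2$ for pairwise disjoint $x_i\in K$. If $K$ is subdual and latticial and $\kappa(K)<2$, then the recursion converges in norm whenever all $f(x^n)$ lie in the dual cone. For every $c>2$ there are a subdual latticial cone with $\kappa(K)<c$, a Lipschitz mapping $f:K\to K$ and a starting point for which it does not even converge weakly.

*Keywords:* Nonlinear complementarity problems; Projection onto cones; Isotone projection cones; Subdual cones; Latticial cones

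## 1. Introduction

Let $K$ be a closed convex cone in a real Hilbert space $H$, with dual cone $K^*$ and metric projection $P_K$, and let $f:K\to H$ be continuous. The nonlinear complementarity problem $NCP(f,K)$ asks for an $x\in K$ with $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$. Whenever the recursion
$$x^{n+1}=P_K\big(x^n-f(x^n)\big),\qquad x^0\in K,\tag{1}$$
converges, its limit solves this problem. Németh [1, Theorem 1] proved convergence when $K$ is an isotone projection cone, $f$ is pseudomonotone decreasing and $f(x^0)\in K$.

Two basic classes of such mappings appear in [1, Remark 1]: the monotone decreasing mappings, and those with $f(K)\subseteq K$. We will see that for the first class the assumption on a pointed cone cannot be weakened. The second class behaves differently. Generating isotone projection cones are subdual, latticial and regular [2,3], and we ask whether these properties are enough:

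*Does (1) converge for every continuous $f:K\to K$ if $K$ is a subdual, latticial and regular cone?*

As in [1, Theorem 1], zero is a solution here, so the issue is convergence and not existence.

The section "Preliminaries" introduces a constant $\kappa(K)$, which measures how far disjoint elements of $K$ are from being orthogonal. In the section "Main results" we show that the answer is affirmative in finite dimensions (Theorem 1) and when $\kappa(K)<2$ (Theorem 2). It is negative in general, and there are counterexamples with $\kappa(K)$ arbitrarily close to $2$ (Theorem 3).

The order method of [1] was extended in [4–6] to projections that are isotone with respect to another cone. There the iterates are still monotone for some ordering, which we do not require. Recently Németh [7] characterized subdual cones by the monotonicity of $\|P_K\cdot\|$ and derived existence theorems. The one-step identity (4) below is essentially formula (13) of [7].

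Our results have analogues for products of projections. In finite dimensions these converge for finitely many subspaces or polyhedral cones [8,9], but in Hilbert spaces they may diverge [10,11]. We borrow two ideas from that theory: bounding the displacement by the loss of squared norm (see [12]), and turning a vector in many small steps with almost no loss [10,11]. Our counterexample also uses the unboundedness of the conjugate function of a sawtooth, whose matrix analogue was applied to relaxation methods in [13], and the fact that the inverse of an order bounded operator need not be order bounded [14].

## 2. Preliminaries

All cones are closed and convex, and $x\le y$ means $y-x\in K$. The cone $K$ is called

- *subdual* if $K\subseteq K^*$;
- *latticial* if $H$ is a vector lattice for this order;
- *regular* if all decreasing sequences in $K$ converge;
- an *isotone projection cone* if it is pointed and $x\le y$ implies $P_Kx\le P_Ky$.

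A mapping $f:K\to H$ is *pseudomonotone decreasing* if $0\le x\le y$ and $f(y)\in K$ imply $f(x)\in K$. By Moreau's theorem [15],
$$x=P_Ky\iff x\in K,\quad x-y\in K^*,\quad\langle x-y,x\rangle=0.\tag{2}$$

If $K$ is subdual and $0\le x\le y$, then $\|y-x\|^2\le\|y\|^2-\|x\|^2$. Hence subdual cones are automatically regular, and increasing order bounded sequences converge to their suprema.

If $K$ is also latticial, then $H$ is therefore $\sigma$-Dedekind complete, so every principal band has a band projection [16]. Band projections commute, preserve $\vee$ and $\wedge$, and satisfy $0\le\Pi x\le x$ for $x\in K$. The projection $\Pi_e$ onto the band generated by $e^+$ maps $e$ to $e^+$. Expanding $I=\prod_e(\Pi_e+(I-\Pi_e))$ over the differences $e$ of elements of a finite set gives the following fact.

**(P)** For every finite $F\subset H$ there are band projections $\Pi_1,\dots,\Pi_s$, with sum $I$ and $\Pi_i\Pi_j=0$ for $i\ne j$, such that each set $\Pi_i(F)$ is totally ordered.

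For a latticial cone $K$, let $\kappa(K)$ be the least $c\in[1,\infty]$ such that
$$\|x_1+\dots+x_s\|^2\le c\,\big(\|x_1\|^2+\dots+\|x_s\|^2\big)\tag{3}$$
for all finite families in $K$ with $x_i\wedge x_j=0$ for $i\neq j$. This is the squared constant of an upper 2-estimate [17], restricted to positive elements. It equals $1$ in a Hilbert lattice.

On $L^2$ spaces we write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the usual inner product and norm. Relations between functions hold almost everywhere, and all operators are bounded. An operator is *positive* if it preserves nonnegative functions. An operator $T$ is *dominated* by a positive operator $S$ if $|Tg|\le S|g|$ for all $g$. Sums, products and adjoints of dominated operators are dominated. If $T$ is dominated by $S$ and $\|S\|<1$, then $(I+T)^{-1}$ is dominated by $(I-S)^{-1}$.

## 3. Main results

**Definition 1.** A sequence $\{x^n\}_{n\ge0}$ in $K$ is called *feasible* if $x^{n+1}=P_K(x^n-v^n)$ with $v^n\in K^*$ for all $n$.

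Thus (1) generates a feasible sequence whenever all $f(x^n)$ lie in $K^*$. This is the case if $K$ is subdual and $f(K)\subseteq K$.

**Lemma 1.** *Let $\{x^n\}$ be feasible and put $d^n=x^{n-1}-x^n$ for $n\ge1$. Then $\langle d^n,z\rangle\ge0$ whenever $0\le z\le x^n$. In particular, both terms on the right of*
$$\|x^{n-1}\|^2-\|x^n\|^2=\|d^n\|^2+2\langle d^n,x^n\rangle\tag{4}$$
*are nonnegative.*

**Proof.** By (2), the vector $v^{n-1}-d^n$ lies in $K^*$ and is orthogonal to $x^n$. Hence it is orthogonal to $z$, and $\langle d^n,z\rangle=\langle v^{n-1},z\rangle\ge0$. □

We first settle the case of monotone decreasing mappings by proving a converse of [1, Theorem 1].

**Proposition 1.** *Let $K$ be a pointed cone. Suppose that (1) converges for every continuous, affine, monotone decreasing $f:K\to H$ and every $x^0\in K$ with $f(x^0)\in K$. Then $K$ is an isotone projection cone.*

**Proof.** Let $x^0,v\in K$ and $x^1=P_K(x^0-v)$. We claim that $x^1\le x^0$. Otherwise there is an $a\in K^*$ with $\langle a,x^1-x^0\rangle=1$. Put $\lambda=1+\|a\|\|v\|$ and
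$$f(x)=v-\lambda\langle a,x-x^0\rangle x^1.$$
This mapping is monotone decreasing and $f(x^0)=v$. Let $t_n=\langle a,x^n-x^0\rangle$, so that $t_1=1$. If $t_n\ge1$, then $x^{n+1}$ is within distance $\|v\|$ of $x^n+\lambda t_nx^1\in K$. Since $\langle a,x^1\rangle\ge1$, we get $t_{n+1}\ge t_n+1$. This contradicts convergence and proves the claim.

Now let $y\in H$, $v\in K$, $x=P_Ky$ and $z=P_K(x-v)$. Since $0\le z\le x$, the vector $x-y\in K^*$ is orthogonal to $z$. Therefore $z-(y-v)=(z-(x-v))+(x-y)$ lies in $K^*$ and is orthogonal to $z$. By (2), $P_K(y-v)=z\le P_Ky$. □

**Theorem 1.** *Every feasible sequence in a polyhedral cone $K\subseteq\mathbb R^m$ converges. In particular, if $K\subset\mathbb R^m$ is subdual and latticial, then (1) converges for every continuous $f:K\to K$ and every $x^0\in K$.*

**Proof.** By (4), the norms $\|x^n\|$ decrease and $d^n\to0$. Let $\bar x$ be a cluster point. Since $K$ is given by finitely many linear inequalities, there is a $\delta>0$ such that $\bar x/2\le x$ for all $x\in K$ with $\|x-\bar x\|\le2\delta$. Put
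$$\phi_n=\|x^n-\bar x\|^2+\|x^n\|^2-\|\bar x\|^2=2\|x^n-\bar x/2\|^2-\|\bar x\|^2/2 .$$
Then $\phi_n\ge\|x^n-\bar x\|^2$. If $\|x^n-\bar x\|\le2\delta$, Lemma 1 with $z=x^n-\bar x/2$ gives $\phi_n\le\phi_{n-1}$.

Choose $n_0$ with $\phi_{n_0}\le\delta^2$ and $\|d^n\|\le\delta$ for all $n>n_0$. By induction, $\phi_n$ decreases for $n\ge n_0$. A subsequence tends to $0$, so $x^n\to\bar x$. The last assertion follows because latticial cones in $\mathbb R^m$ are simplicial. □

**Example 1.** Subduality and regularity alone are not enough. Let $K\subset\mathbb R^3$ be the Lorentz cone, generated by the vectors $u(\theta)=(1,\cos\theta,\sin\theta)$. For $0<h\le1/2$ and $\rho=1-h^{3/2}$, the vector
$$v=u(\theta)-\rho\,u(\theta+h)+\sqrt h\,u(\theta+h+\pi)$$
lies in $K$, because $(1+\cos h-2\rho)(1-\cos h+2\sqrt h)\ge3h^2\ge\sin^2h$. By (2), $P_K(u(\theta)-v)=\rho\,u(\theta+h)$.

Taking $h=1/(n+2)$ at step $n$ and rescaling, we get a feasible sequence with $v^n\in K$ and $v^n\to0$. It winds around the axis infinitely often, and its norms decrease strictly to a positive limit. Choose pairwise disjoint open balls with centers $x^n$ and radii $\rho_n$, and put
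$$f(x)=\sum_n\max\{0,\,1-\|x-x^n\|/\rho_n\}\,v^n.\tag{5}$$
Then $f:K\to K$ is continuous, and (1) generates this divergent sequence.

In Hilbert spaces we replace compactness by a bound on the oscillation of the sequence.

**Theorem 2.** *Let $K\subset H$ be a subdual latticial cone with $\kappa(K)<2$. Then every feasible sequence satisfies*
$$\|x^m-x^n\|\le\frac5{2-\kappa(K)}\big(\|x^m\|^2-\|x^n\|^2\big)^{1/2},\qquad m\le n,\tag{6}$$
*and converges in norm. In particular, (1) converges to a solution of $NCP(f,K)$ for every continuous $f:K\to K^*$ and every $x^0\in K$.*

**Proof.** The norms $\|x^n\|$ decrease, so (6) implies convergence. It suffices to prove (6) for the indices $0$ and $N$. Put
$$D=\|x^0\|^2-\|x^N\|^2,\qquad\eta=1-\frac{\kappa(K)}2,\qquad u^k=x^k-\bigwedge_{j=0}^Nx^j,\qquad\omega=\bigvee_{k=0}^Nu^k.$$
Apply (P) to $\{u^0,\dots,u^N,\eta\omega\}$ and let $z_i=\Pi_i\omega$. These elements of $K$ are pairwise disjoint and have sum $\omega$.

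Fix $i$ with $z_i\ne0$, and write $z=z_i$ and $\Pi=\Pi_i$. The least of the elements $\Pi u^k$ is $0$ and the greatest is $z$. Call $k$ *low* if $\Pi u^k\le\eta z$. Choose $n$ with $\Pi u^n=z$, and let $\tau$ be a low index nearest to $n$. Note that $n$ is not low. We have $u^n\ge z$ and $u^\tau\le\omega-(1-\eta)z$, so subduality gives
$$(2-\eta)\|z\|^2-\langle\omega,z\rangle\le\langle u^n-u^\tau,z\rangle.\tag{7}$$

By Lemma 1, $\langle d^k,\Pi x^k\rangle\ge0$ for $1\le k\le N$. If such a $k$ is not low, then $0\le\eta z\le\Pi x^k\le x^k$, and the same lemma gives
$$0\le\eta\langle d^k,z\rangle\le\langle d^k,\Pi x^k\rangle .$$
If $\tau<n$, the right side of (7) is therefore $-\sum_{\tau<k\le n}\langle d^k,z\rangle\le0$. If $\tau>n$, it is
$$\sum_{n<k\le\tau}\langle d^k,z\rangle\le\frac1\eta\sum_{k=1}^N\langle d^k,\Pi x^k\rangle+\langle d^\tau,z\rangle .$$

Let $y^k$ be the sum of those $z_i$ for which the second case occurs with $\tau=k$. By subduality, $\sum_k\|y^k\|^2\le\|\omega\|^2$. Summing (7) over $i$ and using (4), we obtain
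$$(2-\eta)\sum_i\|z_i\|^2-\|\omega\|^2\le\frac1\eta\sum_{k=1}^N\langle d^k,x^k\rangle+\sum_{k=1}^N\langle d^k,y^k\rangle\le\frac D{2\eta}+\sqrt D\,\|\omega\| .$$
By (3), the left side is at least $\eta\|\omega\|^2/\kappa(K)\ge\eta\|\omega\|^2/2$. Hence $\eta\|\omega\|\le(1+\sqrt2)\sqrt D$.

Finally, both vectors $\omega\pm(x^0-x^N)$ lie in $K$, so their inner product is nonnegative. Thus $\|x^0-x^N\|\le\|\omega\|$, and (6) follows. □

**Example 2.** Let $H\subset L^2(\mathbb R)$ consist of the continuous piecewise affine functions with integer nodes, and let $K$ be its cone of nonnegative functions. This cone is subdual and latticial. The normalized hat functions satisfy $\langle e_i,e_{i+1}\rangle=1/4$, so
$$\sum a_i^2\le\Big\|\sum a_ie_i\Big\|^2\le\frac32\sum a_i^2\qquad(a_i\ge0).$$
Thus $\kappa(K)\le3/2$ and Theorem 2 applies. By (2), $P_K(4e_1-15e_0)=e_2$, while $4e_1-e_2\notin K^*$. Hence $P_K$ is isotone neither for the order of $K$ nor for that of $K^*$.

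We now show that the number $2$ cannot be increased. The first ingredient is a way of turning a pair of constant functions with almost no loss of norm. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\sigma(\theta)=\frac12-\{\theta\}$, where $\{\theta\}$ is the fractional part.

**Definition 2.** Let $E$ be an operator on an $L^2$ space. A finite or infinite sequence of pairs $(y_n,z_n)$ is an *$E$-chain* if

1. $y_n+Ez_n\ge0$ and $z_n-Ey_n\ge0$ for all $n$;
2. for consecutive pairs, $y_n\le y_{n-1}$ where $y_n+Ez_n>0$, and $z_n\le z_{n-1}$ where $z_n-Ey_n>0$.

**Lemma 2.** *Let $E$ be the convolution with an odd integrable function on $\mathbb T$, and suppose that $L=\max E\sigma\ge20$. Consider the constant pairs $\mathbf a=(\frac{\sqrt3}2,\frac12)$ and $\mathbf a'=(\frac12,\frac{\sqrt3}2)$. There is a finite $E$-chain from $(1+8/L)\mathbf a$ to $(1-8/L)\mathbf a'$, and another from $(1+8/L)\mathbf a'$ to $(1-8/L)\mathbf a$. All their functions take values in $[0,2]$ and have oscillation at most $2/L$.*

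**Proof.** We have $E1=0$, and $\ell=E\sigma/L$ is continuous with maximum $1$. Let $T=\pi L/6$. For $-2\le t\le T$ put
$$b(t)=\sin\Big(\frac\pi6+\frac tL\Big),\qquad c(t)=\cos\Big(\frac\pi6+\frac tL\Big),\qquad Y_t(\theta)=c(t)+\frac{4-b(t)\{\theta-t\}}L .$$
The function $b$ is positive and increasing, and $c$ is positive and decreasing. For fixed $\theta$, the function $t\mapsto Y_t(\theta)$ jumps only downward and has derivative $-b'(t)\{\theta-t\}/L$ between its jumps. Hence it decreases. Moreover, $EY_t(\theta)=b(t)\ell(\theta-t)$.

For $0\le t\le T$ let $Z_t=\max_{-2\le s\le t}EY_s$. For each $\theta$ there is an $s\in[t-1,t]$ with $\ell(\theta-s)=1$. Hence the maximum is attained in $[t-1,t]$, and $b(t)-1/L\le Z_t\le b(t)$.

Put $\beta=c(t-2)/L$. For $0\le h\le1$ and a suitable $s\in[t-1,t]$,
$$Z_t(\theta+h)=b(s)\,\ell\big(\theta-(s-h)\big)\le EY_{s-h}(\theta)+b(s)-b(s-h)\le Z_t(\theta)+\beta h .$$
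Thus $\nu=\beta\,d\theta-dZ_t$ is a nonnegative measure of mass $\beta$. Since $d\sigma=\delta_0-d\theta$, the function $Z_t+\sigma*\nu$ is constant. Consequently,
$$-EZ_t=L\,\ell*\nu\le L\beta\le c(t)+2/L\le Y_t-1/L.\tag{8}$$

Now let $h=T/N$, and for $0\le n\le N$ put
$$y_n=Y_{nh},\qquad z_n=\max\{EY_s:\ s\in h\mathbb Z,\ -2\le s\le nh\}.$$
By uniform continuity of $(s,\theta)\mapsto EY_s(\theta)$, we have $\max_n\|z_n-Z_{nh}\|_\infty\to0$ as $N\to\infty$. The operator $E$ is bounded on $L^\infty$. For large $N$, (8) therefore gives $y_n+Ez_n\ge0$, and we also have $b(nh)-2/L\le z_n\le b(nh)$.

Since $z_0\ge Ey_0$, $z_n=\max\{z_{n-1},Ey_n\}$ and $y_n\le y_{n-1}$, we have an $E$-chain. Componentwise, $(1+8/L)\mathbf a\ge(y_0,z_0)$ and $(y_N,z_N)\ge(1-8/L)\mathbf a'$. So these constant pairs can be added at its two ends.

The reflection $\theta\mapsto-\theta$ changes the sign of $E$. Reflecting all functions and exchanging the two entries of each pair gives the second chain. □

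To obtain a subdual cone, we need operators with $L\to\infty$ to occur inside the inverse of a single dominated operator.

**Lemma 3.** *There are a separable space $X=L^2(\mu)$, a self-adjoint, coercive, dominated operator $G$ on $X$, an element $m\in X$ and a sequence $0\le\xi^n\le m$ which is not weakly convergent, such that for all $n$*
$$G(\xi^n-\xi^{n+1})\ge0\quad\text{on the set }\{\xi^{n+1}>0\}.\tag{9}$$

**Proof.** *Step 1: the operator.* Let $\Omega$ be the product of countably many copies of $\mathbb T$, with Haar measure and coordinates $\theta_1,\theta_2,\dots$. For a real sequence $\lambda$ define on $L^2(\Omega)$
$$R_\lambda g=\int_0^\infty e^{-s}g(\cdot+s\lambda)\,ds .$$
These are commuting positive contractions with $R_\lambda1=1$ and $R_\lambda^*=R_{-\lambda}$. Each character is multiplied by a number $1/(1-it)$ with $t$ real. Hence
$$\|R_\lambda g\|_2^2+\|g-R_\lambda g\|_2^2=\|g\|_2^2.\tag{10}$$

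Let $W$ be the set of closed dyadic subintervals of $o=[0,1]$. Denote the generation of $w\in W$ by $|w|$, so that its length is $2^{-|w|}$, and denote its midpoint by $p(w)$. Numbers $\varepsilon_k\in(0,1)$ will be chosen in Step 2. Let $R_w=R_\lambda$, where $\lambda_k=\varepsilon_k^{p(w)}$ if $|w|<k$, and $\lambda_k=0$ otherwise. Put
$$\Psi_w=\tfrac14(R_w-R_w^*),\qquad F_u=\begin{cases}R_w&\text{if $u$ is the left half of $w$,}\\ I-R_w&\text{if $u$ is the right half of $w$.}\end{cases}$$
For $u\subseteq w$ let $\Delta_{w,u}=\prod_{u\subseteq v\subsetneq w}F_v$, and let $\Delta_u=\Delta_{o,u}$.

On $V=\ell^2(W;L^2(\Omega))$ define $\Psi$ and $U$ by
$$(\Psi g)_w=\Psi_wg_w,\qquad (Ug)_o=0,\qquad (Ug)_u=F_ug_w\ \text{ if $u$ is a half of $w$}.$$
By (10), $U$ is an isometry. It is dominated by the operator obtained on replacing $F_u$ with $I+R_w$. The operator $\Psi$ is skew-adjoint and is dominated by an operator of norm at most $1/2$.

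Let $r=\sqrt3/2$ and $B=\frac12(I-rU)^{-1}$. On $X=V\times V$, let $U$ and $B$ act on each factor, and put
$$J(g,g')=(\Psi g',-\Psi g),\qquad A=B^*(I+J)B,$$
$$G=A^{-1}=4(I-rU)(I+J)^{-1}(I-rU^*).$$
Then $G$ is self-adjoint, coercive and dominated.

For $y,z\in L^2(\Omega)$, let $[y,z]\in X$ have the component $(y,z)$ at $o$ and zero elsewhere. Since $U^*U=I$, $U^*[y,z]=0$ and $1-r^2=1/4$, we have $B^*B[y,z]=\sum_{j\ge0}r^jU^j[y,z]$. Expanding $B^*JB$ as well, we find
$$(A[y,z])_w=\big(r^{|w|}\Delta_wy+E_wz,\ \ r^{|w|}\Delta_wz-E_wy\big),\tag{11}$$
where, summing by generations,
$$E_w=\frac14\sum_{u\subseteq w}r^{2|u|-|w|}\,\Delta_{w,u}^*\Psi_u\Delta_u .$$

*Step 2: the choice of $\varepsilon_k$.* Fix $k$, and restrict the operators on $L^2(\Omega)$ to bounded functions of $\theta_k$ alone. The restrictions depend only on $\varepsilon=\varepsilon_k$. Let $\|\cdot\|_k$ be their operator norm on $L^\infty(\mathbb T)$, and write $T\approx T'$ if $\|T-T'\|_k\to0$ as $\varepsilon\to0$. On this space $R_w=I$ and $\Psi_w=E_w=0$ whenever $|w|\ge k$.

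For real $a$, let $R_a$ be the corresponding operator on $\mathbb T$. Comparing multipliers gives
$$(a-b)(R_aR_b-R_a)=b(R_a-R_b).$$
Hence
$$R_aR_b\approx R_a\qquad\text{if }|a|=\varepsilon^p,\ |b|=\varepsilon^q,\ p<q.\tag{12}$$

Put $Q_p=R_{\varepsilon^p}$ for $0<p<1$, and $Q_0=0$, $Q_1=I$. By (12) and induction on $|w|$, we have $\Delta_w\approx Q_q-Q_p$ for $w=[p,q]$ with $|w|\le k$. Beyond generation $k$, the operator $\Delta_w$ is unchanged on passing to a left half and vanishes on passing to a right half. For small $\varepsilon$ we thus have $\|\Delta_w\|_k\le3$ for all $w$, and
$$\sum_wr^{2|w|}\|\Delta_w\|_k^2\le9\sum_{j\ge0}(3/4)^j\,2^{\min\{j,k\}}\le54\,(3/2)^k.\tag{13}$$

Next let $|u|<k$ and $u\subseteq v$, where $v$ is a half of $w$. If $v$ is the left half, then $p(u)<p(w)$, and (12) gives $R_w\Psi_u\approx R_w^*\Psi_u\approx\Psi_u$. If it is the right half, then $p(u)>p(w)$ and $R_w\Psi_u\approx R_w^*\Psi_u\approx0$. In both cases $F_v\Psi_u\approx F_v^*\Psi_u\approx\Psi_u$. Therefore, for every $w$,
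$$E_w\approx\frac14\sum_{u\subseteq w,\ |u|<k}r^{2|u|-|w|}\Psi_u .$$
With $s_k=\sum_{j<k}(3/2)^j$, the right side has norm at most $\frac18\,3^{-|w|/2}s_k$.

The restriction of $E_o$ is the convolution with an integrable function, which is odd because $E_o$ is skew-adjoint. For $|u|<k$ we have $(\Psi_u\sigma)(0)\to1/4$ as $\varepsilon\to0$, since $\sigma$ has a jump of size $1$ at $0$. Hence $(E_o\sigma)(0)\to s_k/16$.

Let $L_k$ be the maximum of $E_o\sigma$, with $\sigma$ regarded as a function of $\theta_k$. Fix $\varepsilon_k$ so small that (13) holds, $L_k\ge s_k/20$, and $\|E_w\|_k\le3^{-|w|/2}s_k$ for all $w$. Then
$$L_k\ge(3/2)^k/30,\qquad\|E_w\|_k\le20\,L_k\,3^{-|w|/2}.\tag{14}$$

*Step 3: the sequence.* Choose $k_0$ with $L_k\ge20$ for all $k\ge k_0$. Define
$$\gamma_{k_0}=1,\qquad\gamma_{k+1}(1+8/L_{k+1})=\gamma_k(1-8/L_k).$$
By (14), $\gamma_k$ decreases to some $\gamma>0$.

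For $k=k_0,k_0+1,\dots$ take alternately the first and the second chain of Lemma 2 in the variable $\theta_k$, multiplied by $\gamma_k$. Each ends at the constant pair where the next begins. Together they form an infinite $E_o$-chain $(y_n,z_n)$ on $\Omega$, with subsequences converging to $\gamma\mathbf a$ and to $\gamma\mathbf a'$.

Every function in the $k$-th part differs from a constant in $[0,2]$ by at most $2/L_k$. Also $E_w1=0$, while $\Delta_w1$ equals $1$ if $0\in w$ and equals $0$ otherwise. By (11) and (14), both entries of $(A[y_n,z_n])_w$ are bounded in modulus, for all $n$, by the number
$$M_w=2r^{|w|}\Delta_w1+2r^{|w|}\sup_k\frac{\|\Delta_w\|_k}{L_k}+40\cdot3^{-|w|/2}.$$
Each of the three terms is square summable over $W$. For the first this follows from $r<1$, and for the third from $\sum_j2^j3^{-j}<\infty$. For the second, bound the squared supremum by the sum of the squares over $k$, and use (13) and (14).

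Let $M\in X$ have the components $(M_w,M_w)$ for $w\ne o$ and zero at $o$. Put
$$\xi^n=A[y_n,z_n]+M,\qquad m=\big((2M_w,2M_w)\big)_{w\in W}.$$
The component of $\xi^n$ at $o$ is $(y_n+E_oz_n,\ z_n-E_oy_n)$, which is nonnegative. Thus $0\le\xi^n\le m$. Since
$$G(\xi^n-\xi^{n+1})=[y_n-y_{n+1},\ z_n-z_{n+1}],$$
condition (9) follows from Definition 2. Finally, $\{\xi^n\}$ has two different norm cluster points, so it has no weak limit. □

**Theorem 3.** *For every $c>2$ there are a separable Hilbert space $H$, a subdual, latticial and regular cone $K\subset H$ with $\kappa(K)<c$, a Lipschitz mapping $f:K\to K$ with relatively compact range, and a point $x^0\in K$ such that the sequence (1) is not weakly convergent.*

**Proof.** Take $X$, $G$, $m$ and $\xi^n$ from Lemma 3, and let $S$ dominate $G$. Replacing $S$ by $S+S^*$, we may assume that it is self-adjoint. The operator $G+S$ is positive. Choose $\alpha>0$ so large that the form $(Gx,x)+2(x,p)+\alpha\|p\|_2^2$ is coercive on $X^2$.

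*The cone.* For $0<\varepsilon<1/\|S\|$, give $H=X^4\times\ell^2$ the equivalent Hilbert norm
$$\begin{aligned}\|(x,y,p,q,t)\|^2={}&\|x+y\|_2^2+\|p+q\|_2^2+\|t\|_2^2\\&+\varepsilon\big[(S(x+y),x+y)+(Gx,x)+2(x,p)+\alpha\|p\|_2^2\big].\end{aligned}$$
Its inner product is $(\Gamma\cdot,\cdot)$, where
$$\begin{aligned}\Gamma(x,y,p,q,t)=\big(&x+y+\varepsilon[Gx+S(x+y)+p],\ \ x+y+\varepsilon S(x+y),\\&p+q+\varepsilon[x+\alpha p],\ \ p+q,\ \ t\big).\end{aligned}$$

Let $K$ consist of the elements whose five entries are nonnegative. It is latticial, and $K^*=\{h:\Gamma h\in K\}$. The operator $\Gamma-I$ is positive. Hence $K$ is subdual, and so regular, and $\|h\|\ge\|h\|_2$ on $K$.

On the other hand, $\|h\|^2\le(2+C\varepsilon)\|h\|_2^2$ with $C$ independent of $\varepsilon$. Disjoint elements are orthogonal for $(\cdot,\cdot)$, so $\kappa(K)\le2+C\varepsilon$. Fix $\varepsilon$ so small that this is less than $c$.

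*The iterates.* Let $\delta^n=\xi^n-\xi^{n+1}$. By (9),
$$(G\delta^n,\delta^n)\le(G\xi^n,\xi^n)-(G\xi^{n+1},\xi^{n+1}),$$
so $\sum_n\|\delta^n\|_2^2<\infty$. The numbers $c_n=\sum_j2^{-|n-j|}\|\delta^j\|_2$ are therefore positive and square summable. They satisfy $\|\delta^n\|_2\le c_n$ and $c_{n+1}\le2c_n$. With $e_j$ the unit vectors of $\ell^2$, define elements of $K$ by
$$x^n=\Big(\xi^n,\ m-\xi^n,\ 0,\ 0,\ \sum_{j\ge n}c_je_j\Big),\qquad v^n=(0,\ 0,\ p^n,\ q^n,\ c_ne_n),$$
where $p^n=(G\delta^n)^+$ and $q^n=\varepsilon(\delta^n)^+$.

For $h=x^{n+1}-(x^n-v^n)=(-\delta^n,\delta^n,p^n,q^n,0)$ we obtain
$$\Gamma h=\big(\varepsilon(G\delta^n)^-,\ \ 0,\ \ (1+\varepsilon\alpha)p^n+\varepsilon(\delta^n)^-,\ \ p^n+q^n,\ \ 0\big)\in K .$$
Moreover, $\langle h,x^{n+1}\rangle=\varepsilon((G\delta^n)^-,\xi^{n+1})=0$ by (9). Thus $x^{n+1}=P_K(x^n-v^n)$ by (2).

*The mapping.* For $n<j$, the last entries give
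$$\|x^n-x^j\|\ge\max\{c_n,c_{j-1}\}\ge(c_n+c_j)/4 .$$
Hence the open balls with centers $x^n$ and radii $\rho_n=c_n/4$ are pairwise disjoint. Define $f:K\to K$ by (5).

The ratios $\|v^n\|/c_n$ are bounded, so the terms of (5) have a common Lipschitz constant. At each point at most one term is nonzero, so $f$ is Lipschitz. Its range is relatively compact because $v^n\to0$. Finally, $f(x^n)=v^n$, so (1) generates $\{x^n\}$, whose first entries have no weak limit. □

Theorems 2 and 3 together determine the threshold.

**Corollary 1.** *For $c>1$ the following are equivalent.*

1. *The recursion (1) converges for every subdual latticial cone $K$ in a Hilbert space with $\kappa(K)<c$, every continuous $f:K\to K$ and every $x^0\in K$.*
2. $c\le2$.

**Remark 1.** Subduality cannot be omitted from Theorem 2. For small $\eta>0$ put $A_\eta(y,z)=(y+\eta E_oz,\ z-\eta E_oy)$ on $L^2(\Omega)^2$. Use the inner product $(A_\eta^{-1}\cdot,\cdot)$ and the cone $K$ of nonnegative pairs. Then $\kappa(K)\to1$ as $\eta\to0$.

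The concatenation in Step 3, with $\eta L_k$ in place of $L_k$, gives an $\eta E_o$-chain without a weak limit. By (2), the sequence $x^n=A_\eta(y_n,z_n)$ is feasible, with $v^n=A_\eta\big((A_\eta^{-1}(x^n-x^{n+1}))^+\big)$. Thus an arbitrarily small change of the inner product of a Hilbert lattice can destroy the convergence of feasible sequences.

## 4. Conclusions

We examined how far the convergence theorem of [1] depends on the isotonicity of the projection. For monotone decreasing mappings, its conclusion characterizes isotone projection cones among pointed cones.

For continuous mappings of a subdual latticial cone into itself, isotonicity is not needed in finite dimensions or when $\kappa(K)<2$. In these cases (1) converges as soon as its iterates satisfy $f(x^n)\in K^*$. The bound $2$ cannot be increased, even for Lipschitz mappings with relatively compact range and even for weak convergence.

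The condition $\kappa(K)<2$ is not necessary for an individual cone, as Theorem 1 shows for simplicial cones with at least three nearly parallel generators. We have not decided the case $\kappa(K)=2$ in infinite dimensions. We also do not know whether the cone in Theorem 3 can be generated by a Riesz basis.
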